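# Decidable Models of Recursively Parallel Programs with Local Integer Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider reachability for recursively parallel programs in which each procedure call or parallel block may declare its own integer variables and share them with the threads below it. The model is a ground-tree rewrite system with counters stored on the nodes of the tree and accessed by lexical scoping. Each counter makes at most $r$ reversals during its own lifetime, where $r$ is given in unary. The total numbers of counters, reversals and synchronisations in a run are unbounded. We prove that, for every fixed lexical nesting depth $d$, reachability is NP-complete and reduces in polynomial time to existential Presburger arithmetic. The case $d=0$, in which all counters are global, is the theorem of Hague and Lin, who left local counters for future work. When $d$ is part of the input, the problem is NEXP-complete. We also classify all scoping rules given by a fixed finite visibility graph: reachability is NP-complete if the graph is acyclic and undecidable otherwise.

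## 1 Introduction

Safety is undecidable for two recursive threads that share a finite memory [19]. It is also undecidable for a single thread with two integer variables [15]. A standard response is to search only those executions that use the responsible resource a bounded number of times, for example by bounding context switches [18] or reversals of counters [12]. For several such models reachability is NP-complete and can be handed to a solver for linear integer arithmetic [8, 9, 13].

Hague and Lin [10] obtained a result of this kind that handles recursion, thread creation and integers together. They model a program as a ground-tree rewrite system with global reversal-bounded counters and a *weak* global control, that is, one whose only cycles are self-loops. Their model has finitely many counters, and its bounds apply to the execution as a whole. Thus, if a procedure counts a variable up and then down, the reversal bound limits the number of times it can be called. Moreover, simultaneous calls cannot have separate copies of the variable. They conclude by asking what happens when reversal-bounded counters are stored on the nodes of the tree.

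**Contributions.** We answer this question. In our model certain nodes, called *frames*, carry their own counters and their own weak control, and the threads below a frame access these concurrently. The reversal bound applies to each frame separately, so a run may contain arbitrarily many counters, reversals and synchronisations.

Visibility follows the usual rule for block-structured languages. Each frame has a level between $1$ and $d$, and it hides the frames above it of the same or a greater level. Global counters are always visible. Integers can pass between frames only through counters that a thread can see. The *depth* $d$ measures the nesting of declarations in the program text and places no limit on recursion. A program with global and procedure-local variables has $d=1$. We prove three results.

1. For every fixed $d$, global reachability is NP-complete. The relation between initial and final global counter values, together with the number of uses of each rule, is defined by an existential Presburger formula computable in polynomial time (Theorem 6). The case $d=0$ gives the main theorem of [10].
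2. When $d$ is part of the input, the problem is NEXP-complete. For fixed $d$, the degree of the polynomial in the NP bound must grow at least linearly with $d$ (Theorem 13).
3. Suppose that lexical scoping is replaced by a fixed finite graph saying which sorts of frame stay visible below which. Then reachability is NP-complete if the graph is acyclic, and undecidable otherwise (Theorem 14).

**Related Work.** The proof in [10] divides a whole run into polynomially many modes and applies a Parikh theorem of Lin [13] for weakly synchronised ground-tree rewriting. We use the mode technique, which goes back to [12, 8], for the history of a single frame. Our first grammar follows the decomposition of runs behind Lin's theorem. With local counters, a whole run no longer has a bounded number of modes. The new step is to give each frame its own clock and to keep the range of these clocks polynomial, however deep the recursion is.

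The closest work on sequential systems concerns stacked counter automata [21] and integer vector addition systems with nested zero tests. Haase and Zetzsche [7] related the latter to existential Presburger arithmetic with nested Kleene stars. They showed that both are NEXP-complete in general and NP-complete for fixed nesting. Our complexity results follow the same pattern, and we use their logic as the target of our reduction, together with the star elimination method of Piskac and Kuncak [16]. These sequential models have no concurrent threads.

Bouajjani and Emmi [2] study recursively parallel programs with finite data, whose tasks run in isolation. Atig, Bouajjani and Qadeer [1] bound context switches for each thread separately. This also permits unboundedly many switches in total, but over a finite shared memory. Herrmann and Osterholzer [11] study tree automata whose counters travel along branches. Emptiness is undecidable when the values are copied to all children and decidable when they are passed to at most one. In that model different branches do not share a counter.

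## 2 Preliminaries

We write $[i,j]$ for $\{i,\dots,j\}$. A multiset over a finite set $A$ is a vector in $\mathbb N^A$, and we identify an element with its singleton multiset. The *Parikh image* of a word is the multiset of its letters.

**Trees and Tree Automata.** Trees are finite, ordered and labelled by a ranked alphabet $\Sigma$. A bottom-up tree automaton has transitions $\delta=(q_1,\dots,q_n)\xrightarrow{a}q$, where $a$ has rank $n$, and a set of final states. We call $q$ the *target* of $\delta$. We write $L(q)$ for the trees having a run with state $q$ at the root, $L(\delta)$ for those having a run that uses $\delta$ at the root, and $L(\mathcal T)$ for the language of an automaton $\mathcal T$.

**Presburger Arithmetic.** *Existential formulas* are built from Boolean combinations of linear inequalities using $\wedge$, $\vee$ and $\exists$. Variables range over $\mathbb Z$ and coefficients are written in binary. *Star formulas* have one more constructor: if $\varphi$ defines a set $S$ of vectors, then $\varphi^*$ defines the set $S^*$ of finite sums of elements of $S$, including the empty sum. Satisfiability of existential formulas is NP-complete.

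**Fact 1** ([7])**.** *Satisfiability of star formulas is in NEXP.*

The next lemma is essentially due to Piskac and Kuncak [16]. We need it as an equivalence of formulas, so a proof is given in the appendix.

**Lemma 2.** *Given an existential formula $\varphi$, one can compute in polynomial time an existential formula equivalent to $\varphi^*$.*

**Commutative Grammars.** A *grammar* has finite sets $V$ of nonterminals and $T$ of terminals, and a possibly infinite set of productions $Y\to v$ with $Y\in V$ and $v\in\mathbb N^{V\cup T}$. A derivation step replaces one occurrence of $Y$ in a multiset by $v$. We write $X\Downarrow v$ if $X$ derives $v$ and $v\in\mathbb N^T$. In formulas, nonterminals are represented by numbers.

**Lemma 3.** *Suppose a star formula $\varphi(Y,v)$ defines the productions of a grammar. Then $\Downarrow$ is defined by a star formula that consists of one copy of $\varphi$, one new star, and further material computable in time polynomial in $|V|+|T|$.*

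*Proof.* Take a finite multiset of productions. Let $a_Y$ count those with left side $Y$, and let $b_{Y,Z}$ count the occurrences of $Z$ on their right sides. By [5, 20], this is the multiset of productions of a derivation from $X$ to terminals if and only if:

- $a_X=1+\sum_Y b_{Y,X}$, and $a_Z=\sum_Y b_{Y,Z}$ for all other $Z\in V$;
- every $Z$ with $a_Z>0$ is reachable from $X$ along edges $(Y,Y')$ with $b_{Y,Y'}>0$.

The derived multiset then contains each $Z\in T$ exactly $\sum_Y b_{Y,Z}$ times. The criterion applies to infinite grammars too, since only finitely many productions are involved.

The vectors $(a,b)$ of single productions are definable with one copy of $\varphi$. Their star is the set of vectors of all finite multisets of productions. To express reachability, introduce integers $e_Y$. For each $Z\ne X$ with $a_Z>0$, require some $Y$ with $b_{Y,Z}>0$ and $e_Y<e_Z$. ∎

## 3 Formal Models

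As in [14, 10], a rule replaces a subtree accepted by one automaton with a tree accepted by another. We add counters to the nodes.

**Stores and Actions.** A *store* is a vector $\sigma\in\mathbb Z^k$, whose entries are called counters. An *action* $(\theta,\mu)$ consists of a guard $\theta$ and an update $\mu\in\mathbb Z^k$. The guard is a Boolean combination of comparisons between a counter and an integer constant. The action can be executed on $\sigma$ if $\sigma$ satisfies $\theta$, and it yields $\sigma+\mu$.

A sequence of actions is *$r$-reversal-bounded* if, for each counter, it can be cut into at most $r+1$ stretches, in each of which the updates of that counter are all nonnegative or all nonpositive. It is *legal from $\sigma$ to $\sigma'$* if it is $r$-reversal-bounded, can be executed from $\sigma$, and yields $\sigma'$.

**Ground Tree Rewrite Systems with Local Counters.** Give each symbol of $\Sigma$ a *level* in $[1,d]\cup\{\infty\}$. Nodes of finite level are *frames*, and the other nodes are *plain*. From now on, a tree carries a store on each frame. Each automaton transition $\delta$ for a frame symbol carries an existential formula $\varphi_\delta$, and may be used only at a node whose store satisfies $\varphi_\delta$.

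**Definition 4.** A *scoped system of depth $d$* consists of such an alphabet, a number $k$ of counters per store, a reversal bound $r$, and a finite set of rules. A rule $\rho$ consists of two tree automata $\mathcal T_\rho,\mathcal T'_\rho$, a set $\Lambda_\rho\subseteq[0,d]$ containing $0$, and an action for each $\ell\in\Lambda_\rho$. For $\ell\in\Lambda_\rho$, the pair $(\rho,\ell)$ is called an *access of level $\ell$*.

A *configuration* $(\sigma,t)$ consists of a global store and a tree. A *step* applies a rule $\rho$ at a node $\eta$ by doing the following atomically.

- The action of $(\rho,0)$ is executed on the global store.
- For each $\ell\in\Lambda_\rho\setminus\{0\}$, take the nearest proper ancestor of $\eta$ whose level is at most $\ell$. It must exist and have level exactly $\ell$. The action of $(\rho,\ell)$ is executed on its store.
- The subtree at $\eta$, which must lie in $L(\mathcal T_\rho)$, is replaced by any tree in $L(\mathcal T'_\rho)$.

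All frames of the old subtree are destroyed, and all frames of the new subtree are fresh. The two subtrees are chosen independently. Thus $\mathcal T'_\rho$ constrains the initial values of local counters and $\mathcal T_\rho$ constrains their final values.

The *history* of a frame, or of the global store, is the sequence of actions executed on it. A *run* is a finite sequence of steps in which every history is $r$-reversal-bounded.

> **Global Reachability**
>
> **Instance:** A scoped system, tree automata $\mathcal T_1,\mathcal T_2$, and existential formulas $\varphi_1,\varphi_2$.
>
> **Question:** Is there a run from some $(\sigma_1,t_1)$ to some $(\sigma_2,t_2)$ such that $\varphi_i(\sigma_i)$ holds and $t_i\in L(\mathcal T_i)$ for $i=1,2$?

**Remark 5.** The numbers $d$, $k$ and $r$ are written in unary, and the constants in actions and formulas in binary. Both $k$ and $r$ are part of the input.

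For example, consider a procedure that declares a counter $x$ and forks any number of workers, each of which increments $x$ and may call the procedure recursively. It then joins them, forks workers that decrement $x$, and finally checks that $x=0$. This is a system with $d=1$ and $r=1$, although the total number of reversals in a run is unbounded.

**Weak Controls.** Control states need no separate treatment. Given a weak control, number its states in topological order and keep the current state in an extra counter $c$. A move from $p$ to $p'$ has guard $c=p$ and update $p'-p\ge0$, so $c$ makes no reversals. Hence the global store and every frame may each have a weak control. In particular, the weakly synchronised systems of [10] are scoped systems of depth $0$. The private finite state of a thread is kept in plain labels and is unrestricted.

## 4 Decidability

This section proves our main theorem.

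**Theorem 6.** *Fix $d\ge0$. Global reachability for scoped systems of depth $d$ is NP-complete. Moreover, given such a system and automata $\mathcal T_1,\mathcal T_2$, one can compute in polynomial time an existential formula $\mathrm{Reach}(\sigma,y,\sigma')$ with the following meaning: for some $t\in L(\mathcal T_1)$ and $t'\in L(\mathcal T_2)$, there is a run from $(\sigma,t)$ to $(\sigma',t')$ that uses each rule $\rho$ exactly $y_\rho$ times.*

Here is the idea. The history of one store can be cut into polynomially many blocks whose Parikh images certify that it is legal. We record the blocks by stamping steps with times. A frame has to refine the clock of its surroundings by its own cuts, and doing this at every recursive call would require unboundedly many stamps.

Now consider a frame of level $\ell$ and a frame of level at most $\ell$ below it. No step under the lower frame can access the upper one. We can therefore leave the lower frame unexpanded, check the history of the upper one, and discard the upper frame's extra cuts before we expand the lower frame. In this way at most $d+1$ sets of cuts are needed at once. We implement this by grammars $\mathcal G_d,\dots,\mathcal G_0$, which eliminate one level at a time.

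Fix the input. We treat all its tree automata as one automaton by taking their disjoint union. Let $\kappa$ be the number of constants that occur in guards, and put

$$N=k(r+1)(4\kappa+1),\qquad K_\ell=(\ell+1)N+1,\qquad K=K_d .$$

Up to and including Proposition 12, polynomial bounds hold even when $d$ is part of the input.

**Histories of a single store.** Let $A$ be the set of accesses. A word over $A$ is legal if its sequence of actions is legal. The *count* of a factorisation $u_1\cdots u_K$ is the vector $z\in\mathbb N^{A\times[1,K]}$ such that $z(\cdot,h)$ is the Parikh image of $u_h$. Factors may be empty. The next lemma is the form of the mode technique [12, 8, 10] that we need.

**Lemma 7.** *One can compute in polynomial time an existential formula $\mathrm{Hist}(\sigma,z,\sigma')$ with the following properties.*

*(a) If $\mathrm{Hist}(\sigma,z,\sigma')$ holds, then every word that has a factorisation with count $z$ is legal from $\sigma$ to $\sigma'$.*

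*(b) If $u$ is legal from $\sigma$ to $\sigma'$, then one can mark at most $N$ cut points in $u$ so that the count $z$ of every factorisation $u_1\cdots u_K$ of $u$ that cuts at all marks satisfies $\mathrm{Hist}(\sigma,z,\sigma')$.*

*Proof.* Call two stores *equivalent* if, for each counter $c$ and each guard constant $b$, the sign of $c-b$ in $\{-1,0,1\}$ is the same in both. Equivalent stores satisfy the same guards. Let $(\theta_a,\mu_a)$ be the action of $a\in A$, and put

$$\sigma_0=\sigma,\qquad \sigma_h=\sigma_{h-1}+\sum_{a\in A} z(a,h)\,\mu_a .$$

The formula says that $z\ge0$, that $\sigma_K=\sigma'$, and that there are directions $e_{h,c}\in\{-1,1\}$ such that:

1. for each counter $c$, the sequence $e_{1,c},\dots,e_{K,c}$ changes at most $r$ times;
2. if $z(a,h)>0$, then $\sigma_{h-1}$ satisfies $\theta_a$, and $e_{h,c}\,\mu_a(c)\ge0$ for all $c$;
3. if $\sum_a z(a,h)\ge2$, then $\sigma_{h-1}$ and $\sigma_h$ are equivalent.

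For (a), conditions 1 and 2 give the reversal bound and make every counter monotone within each factor. In a factor of length at least two, condition 3 then makes all intermediate stores equivalent to the first. So every guard holds, by condition 2.

For (b), choose at most $r+1$ monotone stretches for each counter and mark the boundaries between them. Also mark the points just before and after each letter that changes the sign of some $c-b$. Each such sign changes at most twice in a stretch of $c$, so there are at most $k(r+4\kappa(r+1))\le N$ marks. Give each nonempty factor the direction of the stretch containing it, and extend this to the empty factors without adding changes. A factor of length at least two contains no letter that changes a sign. Conditions 1–3 follow. ∎

**Open runs.** To describe a subtree apart from its context, we omit the global store. An access of level $\ell$ at a node $\eta$ *escapes* if no proper ancestor of $\eta$ has level at most $\ell$. In particular, accesses of level $0$ always escape. An *open run* $t_0\to\dots\to t_n$, where $n\ge0$, is defined like a run, except that escaping accesses are not executed and never block a step. Its *size* is the sum of the numbers of nodes of $t_0,\dots,t_n$.

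An open run is *stamped in $[i,j]\subseteq[1,K]$* by dividing its steps into consecutive, possibly empty, blocks numbered $i,\dots,j$. Its *profile* is the multiset containing one *stamped access* $(\rho,\ell,h)$ for each escaping occurrence of $(\rho,\ell)$ in block $h$. Put

$$s(\rho,h)=\sum_{\ell\in\Lambda_\rho}(\rho,\ell,h).$$

**Lemma 8.** *Open runs stamped in $[i,j]$ decompose as follows.*

*(a) A step at the root with rule $\rho$ and stamp $h$ splits the run into two smaller open runs. The first is stamped in $[i,h]$ and ends in $L(\mathcal T_\rho)$. The second is stamped in $[h,j]$ and starts in $L(\mathcal T'_\rho)$. Conversely, any two such runs can be joined by that step. The profile of the whole run is $s(\rho,h)$ plus the two profiles.*

*(b) A run with no step at the root projects to smaller open runs of the child subtrees, stamped in $[i,j]$. Conversely, take such runs of the children, with total profile $w$, and any interleaving of them in nondecreasing order of stamps.*

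- *If the root is plain, the interleaving is an open run with profile $w$.*
- *If the root is a frame of level $\ell$ with initial store $\sigma$, the interleaving is an open run exactly when $w$ has no access of level above $\ell$ and the level-$\ell$ accesses escaping from the children form a word that is legal from $\sigma$. The profile is then the part of $w$ of level below $\ell$.*

*Proof.* In a step at the root all accesses escape and no frame survives. This gives (a).

For (b), a step in one child subtree neither reads nor changes another child subtree. Thus the history of each frame in a child depends only on the projection to that child. An access escaping from a child passes a plain root. At a root of level $\ell$, it is forbidden, executed or passed on according as its level is above, equal to or below $\ell$.

The size decreases in (a) because each part omits at least one tree, and in (b) because each projection omits the root. ∎

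**Items and their meaning.** The symbols of our grammars are called *items*. They are the stamped accesses and the following objects, where $1\le i\le j\le K$ and $J\in[1,K]$.

- A *task* $[q,q',i,j]$, for states $q,q'$.
- A *call* $\langle\delta,\delta',i,j\rangle$, for transitions $\delta,\delta'$ with the same frame symbol. Its level is the level of that symbol.
- A *body* $B(\delta,\delta',J)$, for $\delta,\delta'$ as in a call.

There are polynomially many items. The *width* of a task or call is $j-i+1$, and the width of a body is $J$. For transitions $\delta,\delta'$ with the same symbol and with child states $q_1,\dots,q_n$ and $q'_1,\dots,q'_n$, put

$$\mathrm{ch}(\delta,\delta',i,j)=\sum_{e=1}^n[q_e,q'_e,i,j].$$

For $m\in\mathbb N$, we assign a set $W_m$ of profiles to each item and each multiset of items.

- For a stamped access $x$, let $W_m(x)=\{x\}$.
- $W_m([q,q',i,j])$ consists of the profiles of open runs of size at most $m$, stamped in $[i,j]$, from a tree in $L(q)$ to a tree in $L(q')$.
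- $W_m(\langle\delta,\delta',i,j\rangle)$ is defined in the same way, using runs from $L(\delta)$ to $L(\delta')$ with no step at the root.
- $W_m(x_1+\dots+x_n)=\{w_1+\dots+w_n : w_e\in W_m(x_e)\text{ for all }e\}$. For the empty multiset this is $\{0\}$.
- $W_m(B(\delta,\delta',J))=W_m(\mathrm{ch}(\delta,\delta',1,J))$.

These sets increase with $m$, and we write $W$ for their union over all $m$. By Lemma 8(b),

$$\text{the profiles of a call of level }\ell\text{ contain only accesses of level below }\ell. \tag{1}$$

A *coarsening onto $[i,j]$* is a nondecreasing surjection $g:[1,K]\to[i,j]$. It acts on stamped accesses and calls by

$$g(\rho,\ell,h)=(\rho,\ell,g(h)),\qquad g\langle\delta,\delta',a,b\rangle=\langle\delta,\delta',g(a),g(b)\rangle,$$

and additively on multisets. The next lemma is what allows a call to be expanded after its stamps have been coarsened.

**Lemma 9.** *If $g$ is a coarsening and $v$ is a multiset of stamped accesses and calls, then $W_m(g(v))=g(W_m(v))$ for all $m$.*

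*Proof.* It suffices to treat a single call, with interval $[a,b]$. Applying $g$ to a stamping in $[a,b]$ gives a stamping in $[g(a),g(b)]$. Conversely, $g$ maps $[a,b]$ onto $[g(a),g(b)]$. Given a stamping in the latter interval, replace each stamp $h$ by the least $h'\in[a,b]$ with $g(h')=h$. This is a stamping of the same run in $[a,b]$, and $g$ maps it back to the given one. ∎

**Building the grammars.** The terminals of $\mathcal G_\ell$ are all stamped accesses and the calls of level at most $\ell$. We write $\Downarrow_\ell$ for the relation $\Downarrow$ of $\mathcal G_\ell$.

The nonterminals of $\mathcal G_d$ are the tasks and bodies. Its productions are

$$
\begin{aligned}
[q,q',i,j]&\to[q,f,i,h]+s(\rho,h)+[f',q',h,j], &&\text{(P1)}\\
[q,q',i,j]&\to\mathrm{ch}(\delta,\delta',i,j), &&\text{(P2)}\\
[q,q',i,j]&\to\langle\delta,\delta',i,j\rangle, &&\text{(P3)}\\
B(\delta,\delta',J)&\to\mathrm{ch}(\delta,\delta',1,J). &&\text{(P4)}
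\end{aligned}
$$

In (P1), $h\in[i,j]$, and $f,f'$ are final states of $\mathcal T_\rho,\mathcal T'_\rho$ respectively. In (P2) and (P3), the transitions $\delta,\delta'$ have targets $q,q'$ and the same symbol. That symbol is plain in (P2) and a frame symbol in (P3).

For $\ell=d,\dots,1$ we define $\mathcal G_{\ell-1}$ from $\mathcal G_\ell$. Its nonterminals are the tasks, the bodies and the calls of level $\ell$. For a multiset $v$, let $v_\ell$ be the part consisting of the stamped accesses of level $\ell$. The productions are

$$
\begin{aligned}
Y&\to v, &&\text{(P5)}\\
\langle\delta,\delta',i,j\rangle&\to g(v-v_\ell). &&\text{(P6)}
\end{aligned}
$$

We include (P5) whenever $Y$ is a task or body and $Y\Downarrow_\ell v$. We include (P6) whenever all of the following hold:

- $B(\delta,\delta',J)\Downarrow_\ell v$ for some $J$;
- $v$ contains no access of level above $\ell$;
- some stores $\sigma,\sigma'$ satisfy $\varphi_\delta(\sigma)\wedge\mathrm{Hist}(\sigma,v_\ell,\sigma')\wedge\varphi_{\delta'}(\sigma')$;
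- $g$ is a coarsening onto $[i,j]$.

The right side of (P6) may again contain calls of level $\ell$. This accounts for unbounded recursion through that level.

**Correctness of the grammars.**

**Lemma 10 (Soundness).** *If $Y\Downarrow_\ell v$, then $W(v)\subseteq W(Y)$.*

*Proof.* Since $W$ is additive, it is enough to prove the inclusion for each production. For $\mathcal G_d$, it follows from Lemma 8 in cases (P1) and (P2), and from the definitions in cases (P3) and (P4).

Assume the lemma for $\mathcal G_\ell$, and consider $\mathcal G_{\ell-1}$. The assumption covers (P5). Take a production (P6), with the notation above. By Lemma 9, an element of $W(g(v-v_\ell))$ has the form $g(w)$ with $w\in W(v-v_\ell)$. The multiset $v-v_\ell$ consists of accesses of level below $\ell$ and calls of level at most $\ell$. By (1), all accesses in $w$ therefore have level below $\ell$. Moreover,

$$w+v_\ell\in W(v)\subseteq W(B(\delta,\delta',J)).$$

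So there are runs of the children, from the child states of $\delta$ to those of $\delta'$, with total profile $w+v_\ell$. Interleave them in order of stamps under a root with the symbol of $\delta$ and with store $\sigma$. The level-$\ell$ accesses reaching the root form a word that has a factorisation with count $v_\ell$. By Lemma 7(a), this word is legal from $\sigma$ to $\sigma'$.

By Lemma 8(b), we have an open run from $L(\delta)$ to $L(\delta')$ with no step at the root and with profile $w$. Applying $g$ to its stamps shows that $g(w)\in W(\langle\delta,\delta',i,j\rangle)$. ∎

**Lemma 11 (Completeness).** *Let $\ell\in[0,d]$, let $Y$ be a task or body of width $n\le K_\ell$, and let $w\in W_m(Y)$. Then there is $v$ such that $Y\Downarrow_\ell v$, $w\in W_m(v)$, and every call in $v$ has width at most $n$.*

*Proof.* We use downward induction on $\ell$.

Let $\ell=d$. For tasks, use induction on $m$ and take a run witnessing $w$. If it has a step at the root, use (P1) and Lemma 8(a). Otherwise let $\delta,\delta'$ be root transitions witnessing that its first and last trees lie in $L(q)$ and $L(q')$. If the root is plain, use (P2) and Lemma 8(b). In these two cases the new tasks have smaller runs and no greater width, so the induction hypothesis applies. If the root is a frame, (P3) gives the required $v$ directly. Bodies reduce to tasks by (P4).

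Now assume the lemma for some $\ell\ge1$. We first treat calls.

*Claim.* Let $C=\langle\delta,\delta',i,j\rangle$ be a call of level $\ell$ and width $n\le K_{\ell-1}$, and let $w\in W_m(C)$. Then $C\Downarrow_{\ell-1}v'$ for some $v'$ such that $w\in W_m(v')$ and every call in $v'$ has width at most $n$.

We prove the claim by induction on $m$. It is vacuous for $m=0$. Take a run witnessing $w$, and let $\sigma,\sigma'$ be the first and last stores of its root. They satisfy $\varphi_\delta$ and $\varphi_{\delta'}$ respectively.

Lemma 7(b) marks at most $N$ points in the history of the root. Split the $n$ blocks of the run at corresponding points, and number the resulting blocks $1,\dots,J$. Then

$$J\le n+N\le K_\ell .$$

Let $g$ send each new block to the number of the old block it came from, and put $g(h)=j$ for $h>J$. This is a coarsening onto $[i,j]$.

Let $w'$ be the total profile of the projections to the children, under the new stamps. By Lemma 8(b), $w'\in W_{m-1}(B(\delta,\delta',J))$, it has no access of level above $\ell$, and $w=g(w'-w'_\ell)$. By the choice of cuts, $\mathrm{Hist}(\sigma,w'_\ell,\sigma')$ holds.

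The lemma for $\ell$ gives $v$ with $B(\delta,\delta',J)\Downarrow_\ell v$ and $w'\in W_{m-1}(v)$. The calls in $v$ have level at most $\ell$. By (1), $v$ and $w'$ therefore contain exactly the same stamped accesses of level at least $\ell$. Hence $C\to g(v-v_\ell)$ is a production (P6), and $w'-w'_\ell\in W_{m-1}(v-v_\ell)$. Lemma 9 gives

$$w\in W_{m-1}(g(v-v_\ell)).$$

Every call in $g(v-v_\ell)$ has its interval inside $[i,j]$, so its width is again at most $n$. Write $w$ as a sum of profiles, one for each occurrence of an item in this multiset. Apply the claim for $m-1$ to each call of level $\ell$ and its profile. This proves the claim.

Finally, let $Y$ be a task or body of width $n\le K_{\ell-1}$, and let $w\in W_m(Y)$. The lemma for $\ell$ gives a production $Y\to v$ of type (P5) such that $w\in W_m(v)$ and all calls in $v$ have width at most $n$. Expanding the calls of level $\ell$ by the claim proves the lemma for $\ell-1$. ∎

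**Constructing the formula.**

**Proposition 12.** *The relation $\mathrm{Reach}$ of Theorem 6 is defined by a star formula with $d+1$ stars. The formula is computable in polynomial time, even when $d$ is part of the input.*

*Proof.* We claim that $\mathrm{Reach}(\sigma,y,\sigma')$ holds exactly when there are final states $q$ of $\mathcal T_1$ and $q'$ of $\mathcal T_2$, and a multiset $v$ of stamped accesses of level $0$, such that

$$[q,q',1,K_0]\Downarrow_0 v,\qquad \mathrm{Hist}(\sigma,v,\sigma'),\qquad y_\rho=\sum_h v(\rho,0,h)\ \text{ for all }\rho. \tag{2}$$

Suppose (2) holds. By Lemma 10, $v$ is the profile of an open run from $L(q)$ to $L(q')$. Only level-$0$ accesses escape, and by Lemma 7(a) they form a word that is legal from $\sigma$ to $\sigma'$. Adding the global store therefore gives a run. Each step has exactly one access of level $0$, so $y$ counts the rules used.

Conversely, take a run. Cut it at the marks that Lemma 7(b) gives for the global history, and add empty blocks if necessary. This yields an open run stamped in $[1,K_0]$. Its profile $w$ has only accesses of level $0$ and satisfies $\mathrm{Hist}(\sigma,w,\sigma')$. For suitable final states $q,q'$, Lemma 11 gives $v$ with $[q,q',1,K_0]\Downarrow_0v$ and $w\in W(v)$. No call is a terminal of $\mathcal G_0$, so $v=w$ and (2) holds.

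It remains to define $\Downarrow_0$. The grammar $\mathcal G_d$ has polynomially many productions, so Lemma 3 gives a formula $D_d$ for $\Downarrow_d$ with one star. Given a formula $D_\ell$ for $\Downarrow_\ell$, the productions $X\to v'$ of $\mathcal G_{\ell-1}$ are defined by

$$\exists Y,v\ \big(D_\ell(Y,v)\wedge\chi_\ell(X,v',Y,v)\big),$$

where $\chi_\ell$ says that $X\to v'$ arises from $(Y,v)$ by (P5) or (P6).

We can write $\chi_\ell$ as an existential formula of polynomial size, by a disjunction over the choices of $X$ and $Y$. Only the coarsening needs comment. Represent it by variables $g_1,\dots,g_K$ with $g_1=i$, $g_K=j$ and $g_{h+1}-g_h\in\{0,1\}$. For stamped accesses or calls $x,x'$, the condition $g(x)=x'$ involves at most two of these variables. Introduce a variable $n_{x,x'}$ that equals $(v-v_\ell)(x)$ if this condition holds and $0$ otherwise. Then require $v'(x')=\sum_x n_{x,x'}$, and require that $v'$ contain no tasks or bodies.

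Lemma 3 now gives $D_{\ell-1}$. It consists of a single copy of $D_\ell$, one new star, and polynomially many further symbols. The sizes thus add up over the levels, and (2) gives the required formula. ∎

*Proof of Theorem 6.* Apply Lemma 2 to the $d+1$ stars of Proposition 12, innermost first. Since $d$ is fixed, this takes polynomial time. Global reachability is then satisfiability of the existential formula

$$\varphi_1(\sigma)\wedge\mathrm{Reach}(\sigma,y,\sigma')\wedge\varphi_2(\sigma'),$$

so it is in NP. It is NP-hard already for systems without frames [8, 10]. ∎

## 5 Unbounded Depth and Other Scoping Rules

Theorem 6 assumes a fixed depth and lexical scoping. We now determine what happens when either assumption is relaxed.

**Theorem 13.** *When $d$ is part of the input, global reachability for scoped systems is NEXP-complete. Hardness holds with $k=3$, $r=5$ and symbols of rank at most one. Furthermore, if the problem for a fixed depth $d$ is in $\mathrm{NTIME}(n^c)$, where $c\ge1$, then $2c\ge\lfloor d/2\rfloor$.*

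The lower bounds in this section use trees that are paths of unary frames ending in a plain leaf. The leaf holds the state of a finite sequential program. A rule creates a frame $f$ with zero store by rewriting a leaf $p$ to $f(p')$, and deletes it by rewriting $f(p)$ to $p'$.

An *operation* $(a,b,a',b')\in\mathbb N^4$ changes a value $an+b$, with $n\in\mathbb N$, into $a'n+b'$. It is not applicable to other values. Suppose that the leaf sees a source counter and a target counter, and that the target is zero. A *transfer* with this operation has three stages.

1. Subtract $b$ from the source and add $b'$ to the target.
2. Any number of times, subtract $a$ from the source and add $a'$ to the target.
3. Test that the source is zero.

A transfer can finish exactly when the operation is applicable, and it leaves the result in the target. During a transfer, the source never increases and the target never decreases.

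*Proof of Theorem 13.* Membership in NEXP follows from Proposition 12 and Fact 1.

For hardness, consider a nondeterministic finite-state machine with two registers $x,y$, initially zero, in which each instruction applies an operation to each register. Viewing a register as a stack of bits, $(1,0,1,0)$ is the identity, $(1,0,2,b)$ pushes $b$, and $(2,b,1,0)$ pops $b$. Two stacks simulate a tape, with the blank coded by zeros. So a fixed one-tape Turing machine running in time $T\ge n$, on a given input of length $n$, is simulated in $O(T)$ steps by a register machine with $O(n)$ instructions. We add an idle loop at the accepting state.

Given $M\ge2$ and $d\ge1$, we build a system of depth $d$ that simulates exactly $M^d$ instructions. Its trees are $f_1(\cdots f_\ell(p)\cdots)$ for $\ell\in[0,d]$, where $f_i$ has level $i$. Thus the leaf sees every store. Each store has counters $x,y$ and a loop counter, all initially zero. For $\ell<d$, procedure $P_\ell$ starts with the register values in the store of level $\ell$. It repeats the following $M$ times, counting upwards in the loop counter of that store.

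1. Create a frame of level $\ell+1$, and transfer both registers to it with the identity.
2. If $\ell+1<d$, run $P_{\ell+1}$ and transfer both registers back with the identity. If $\ell+1=d$, choose an instruction leaving the current machine state, transfer the registers back with its operations, and update the state.
3. Delete the frame.

Each procedure has only one call site. The leaf therefore needs to record only $\ell$, the machine state, the chosen instruction and the position in $P_\ell$.

By induction, a complete execution of $P_\ell$ performs exactly $M^{d-\ell}$ machine steps, and any sequence of that many steps can be performed. A register counter is filled at most once, is then emptied and refilled at most $M$ times, and is finally emptied at most once. So $r=2M+1$ suffices. The target is the leaf that marks the end of $P_0$ in the accepting state.

Taking $M=2$ and $d$ polynomial in $n$ gives NEXP-hardness with $k=3$ and $r=5$.

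The last assertion is trivial for $d<2$, so fix $d\ge2$. A language in $\mathrm{NTIME}(n^{\lfloor d/2\rfloor})$ is accepted by a one-tape machine in time $O(n^d)$. We can take $M=O(n)$ and build the instance in time $O(n^2)$. The assumption then gives $\mathrm{NTIME}(n^{\lfloor d/2\rfloor})\subseteq\mathrm{NTIME}(n^{2c})$. Since $\mathrm{NTIME}(n^a)\subsetneq\mathrm{NTIME}(n^b)$ for $1\le a<b$ [3], we get $2c\ge\lfloor d/2\rfloor$. ∎

We turn to scoping. A *visibility graph* $H$ is a finite directed graph without self-loops, whose vertices are called *sorts*. An edge $s'\to s$ means that sort $s$ remains visible below a frame of sort $s'$.

An *$H$-system* is defined as in Section 3, with sorts in place of the levels $1,\dots,d$. An access of sort $s$ at a node $\eta$ goes to the nearest proper ancestor of sort $s$. It is permitted if that ancestor exists and every frame strictly between the two nodes has a sort $s'$ with $s'\to s$. The global store is always visible. Lexical scoping is the case of the graph on $[1,d]$ with edges $\ell'\to\ell$ for all $\ell<\ell'$.

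**Theorem 14.** *Fix a visibility graph $H$. If $H$ is acyclic, global reachability for $H$-systems is NP-complete. Otherwise it is undecidable, even with $k=1$, $r=1$ and symbols of rank at most one.*

*Proof.* Suppose $H$ is acyclic. Number the sorts $1,\dots,d$ so that $s'\to s$ implies $s<s'$, and use these numbers as levels. Annotate each node with the set $E$ of sorts accessible from it. The root has $E=\emptyset$, the children of a plain node inherit $E$, and the children of a frame of sort $s'$ receive

$$\{s'\}\cup\{s\in E: s'\to s\}.$$

A tree automaton can check this annotation with a constant factor more states, since $H$ is fixed.

For each rule and each set $E$ containing the sorts it accesses, make a copy of the rule whose two automata accept the correctly annotated trees with $E$ at the root. Treat $\mathcal T_1,\mathcal T_2$ in the same way with $E=\emptyset$. The annotation of a node depends only on its proper ancestors, so steps preserve its correctness.

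If $s\in E$ at a node, then all frames between that node and its nearest proper ancestor of sort $s$ have level above $s$. Lexical scoping therefore directs the access to the same frame as $H$ does. Thus the annotated system has the same runs, up to the annotation, and Theorem 6 gives membership in NP. Hardness needs no frames.

Now suppose $H$ has a cycle. Choose distinct sorts $s_0,\dots,s_{m-1}$, where $m\ge2$, such that $s_{i+1}\to s_i$ with indices taken modulo $m$. We simulate a two-counter machine, representing counter values $x,y$ by the number $2^x3^y$, following Minsky [15]. Let $p\in\{2,3\}$ be the prime of the counter concerned. An increment is the operation $(1,0,p,0)$ and a decrement is $(p,0,1,0)$. A zero test is a choice among the operations $(p,b,p,b)$ with $0<b<p$.

Start with one frame of sort $s_0$, holding $1$, above the leaf. The leaf records the machine state and the sort $s_i$ of the lowest frame. To simulate an instruction, create a frame of sort $s_{i+1}$ just above the leaf. Since $s_{i+1}\to s_i$, the leaf sees both this frame and its parent. Transfer the value from the parent to the new frame with the required operation.

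Each counter is filled at most once and then emptied at most once, so it makes at most one reversal. A leaf with the halting state is reachable if and only if the machine halts. ∎

## 6 Extensions and Future Work

We have shown that the NP bound of Hague and Lin, and their reduction to existential Presburger arithmetic, extend to local reversal-bounded counters and local weak controls under lexical scoping of any fixed depth. With unrestricted depth the problem is NEXP-complete. Among fixed visibility graphs, the acyclic ones are exactly the decidable ones.

Two questions remain. First, repeated use of Lemma 2 gives a polynomial whose degree may be exponential in $d$, whereas Theorem 13 forces only linear growth. It would be useful to determine the optimal degree. Second, we have not implemented the reduction. For the case $d=1$, it may be more efficient to give the star formula of Proposition 12 directly to a solver than to eliminate its stars first.

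## References

1. M. F. Atig, A. Bouajjani, S. Qadeer. Context-bounded analysis for concurrent programs with dynamic creation of threads. *Logical Methods in Computer Science* 7(4), 2011.
2. A. Bouajjani, M. Emmi. Analysis of recursively parallel programs. *ACM TOPLAS* 35(3), 2013.
3. S. A. Cook. A hierarchy for nondeterministic time complexity. *J. Comput. Syst. Sci.* 7(4), 1973.
4. F. Eisenbrand, G. Shmonin. Carathéodory bounds for integer cones. *Oper. Res. Lett.* 34(5), 2006.
5. J. Esparza. Petri nets, commutative context-free grammars, and basic parallel processes. *Fundam. Inform.* 31(1), 1997.
6. J. von zur Gathen, M. Sieveking. A bound on solutions of linear integer equalities and inequalities. *Proc. AMS* 72(1), 1978.
7. C. Haase, G. Zetzsche. Presburger arithmetic with stars, rational subsets of graph groups, and nested zero tests. *LICS*, 2019.
8. M. Hague, A. W. Lin. Model checking recursive programs with numeric data types. *CAV*, 2011.
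9. M. Hague, A. W. Lin. Synchronisation- and reversal-bounded analysis of multithreaded programs with counters. *CAV*, 2012.
10. M. Hague, A. W. Lin. Decidable models of integer-manipulating programs with recursive parallelism. arXiv:1605.06868, 2016. Journal version in *Theoretical Computer Science*, 2018.
11. L. Herrmann, J. Osterholzer. Non-global Parikh tree automata. arXiv:2409.06973, 2024.
12. O. H. Ibarra. Reversal-bounded multicounter machines and their decision problems. *J. ACM* 25(1), 1978.
13. A. W. Lin. Weakly-synchronized ground tree rewriting. *MFCS*, 2012.
14. C. Löding. Reachability problems on regular ground tree rewriting graphs. *Theory Comput. Syst.* 39(2), 2006.
15. M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
16. R. Piskac, V. Kuncak. Linear arithmetic with stars. *CAV*, 2008.
17. L. Pottier. Minimal solutions of linear Diophantine systems: bounds and algorithms. *RTA*, 1991.
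18. S. Qadeer, J. Rehof. Context-bounded model checking of concurrent software. *TACAS*, 2005.
19. G. Ramalingam. Context-sensitive synchronization-sensitive analysis is undecidable. *ACM TOPLAS* 22(2), 2000.
20. K. N. Verma, H. Seidl, T. Schwentick. On the complexity of equational Horn clauses. *CADE*, 2005.
21. G. Zetzsche. Computing downward closures for stacked counter automata. *STACS*, 2015.

## Appendix: Proof of Lemma 2

We follow the method of [16]. Move the quantifiers of $\varphi$ to the front, absorb negations into the inequalities, and write each integer variable as a difference of two natural numbers. The set defined by $\varphi$ is then the image, under a linear map, of a set

$$S=\{z\in\mathbb N^n:\psi(z)\},$$

where $\psi$ is a positive Boolean combination of atoms $a\cdot z\ge c$. Linear maps commute with the star, so it suffices to define $S^*$. We use two known bounds.

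- There is a number $\beta$, given by a polynomial in $|\psi|$, with the following property [6, 17]. For any system $Az\ge c$ of atoms of $\psi$, each solution in $\mathbb N^n$ is the sum of one solution of the system (a *base*) and finitely many solutions of $Az\ge0$ (*periods*), all in $[0,2^\beta-1]^n$.
- Every $\mathbb N$-linear combination of a set of vectors in $[0,2^\beta-1]^n$ is an $\mathbb N$-linear combination of at most $2n\log_2(4n2^\beta)$ of them [4]. Let $M=2n(\beta+n+2)$, which is at least this number.

Call a tuple $(b,p_1,\dots,p_M)$ of vectors in $[0,2^\beta-1]^n$ *good* if $\psi$ holds after each atom $a\cdot z\ge c$ is replaced by

$$a\cdot b\ge c\ \wedge\ \bigwedge_{j=1}^M a\cdot p_j\ge0 .$$

Since $\psi$ is positive, a good tuple satisfies $b+\sum_j\lambda_jp_j\in S$ for all $\lambda_j\in\mathbb N$. We claim that $z\in S^*$ if and only if

$$z=\sum_{i\in I}\Big(\nu_ib_i+\sum_{j=1}^M\lambda_{ij}p_{ij}\Big) \tag{3}$$

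for some $I\subseteq[1,2M]$, good tuples $(b_i,p_{i1},\dots,p_{iM})$, and integers $\nu_i\ge1$ and $\lambda_{ij}\ge0$.

Each term of (3) is an element of $S$ plus $\nu_i-1$ copies of $b_i\in S$. So (3) implies $z\in S^*$.

Conversely, write $z$ as a sum of elements of $S$. Decompose each summand into a base and periods, using the system of all atoms that it satisfies. The sum of all the periods is a combination of at most $M$ of them. Assign each retained period to one summand in which it occurred. Each summand chosen in this way gives a good tuple, consisting of its base and its assigned periods, padded with zero vectors. For these tuples take $\nu_i=1$.

The sum of the bases of the remaining summands is a combination of at most $M$ of those bases. Each base with a positive coefficient gives a good tuple with zero periods. This proves the claim.

Finally, each product in (3) multiplies an integer variable by a number of $\beta$ bits. Represent the bits by $0/1$ variables, and express the product of a bit and a variable by a case distinction. Then (3) becomes an existential formula of polynomial size. ∎
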